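\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\JLB}{J_{\mathrm{LB}}}

\begin{document}

\title{Constant-Jitter Scheduling below Full Load\\ and Age of Information without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To keep the age of information (AoI) low without feedback, an access point should serve each source at evenly spaced slots. Exactly even spacing is possible only for special transmission rates. We show that nearly even spacing is possible for all rates, provided that packets last one slot and the total rate is at most $\rho<1$. There is always a collision-free schedule with exactly the prescribed rates in which every transmission interval is within $\mathcal{O}\big(\frac{1}{1-\rho}\ln\frac{2}{1-\rho}\big)$ slots of the ideal period, whatever the number of sources and their periods. Over $j$ consecutive intervals, the smallest error that can be guaranteed is $(1+o(1))\gamma^{-1}\ln j$ for fixed $\rho$ and $j\to\infty$, where $\gamma>0$ solves $\rho(e^\gamma-1)=\gamma$. If the total rate is below a small absolute constant, arbitrary integer periods $m_n$ can be served using only the intervals $m_n$ and $m_n+1$. Under generate-at-will traffic and for fixed $\rho<1$, it follows that the zero-feedback AoI lower bound of Zhu, Lo, Lin and Zhang is attained, for all weights and error probabilities, up to a relative error quadratic in the largest individual rate. The constant-jitter result extends to multi-hop networks with non-interfering links.
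\end{abstract}

\section{Introduction}

The age of information (AoI)~\cite{Kaul,Yates} of a user is the age of the freshest update it has received. Unlike throughput, it depends on how transmissions are spaced, and not only on how many there are. This is clearest when an access point (AP) serves many users and receives no feedback. If fresh packets are always available, the AP has nothing to react to, so it can only choose a rate for each source and spread out that source's transmissions~\cite{Feng,Munari,SAMS}.

Zhu, Lo, Lin and Zhang~\cite{Zhu} derived the best rates and a closed-form lower bound on the AoI, under a limit $\rho$ on the total transmission rate. Their bound is attained by an \emph{exact uniform scheduler} (EUS), which serves every source along an arithmetic progression. They construct EUSs by splitting trees, extending the divisible rate vectors of Li et al.~\cite{Li}. Such schedulers are rare, since two coprime periods already force collisions. The \emph{almost uniform schedulers} (AUSs) of~\cite{Li} allow each source two consecutive interval lengths, but they too were constructed under a divisibility condition.

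For arbitrary rates, the known guarantees are much weaker. Tijdeman's sequences~\cite{Tijdeman} keep every transmission count within one of its ideal value, which still lets an interval be off by the order of a whole period. Kempe, Schulman and Tamuz~\cite{KST} work at full load and bound the ratio of the longest to the shortest interval. They obtain the ratio $3$ in general, and $1+\epsilon$ when the $N$ rates have common denominator $M$ and are all $\mathcal{O}(\epsilon/\sqrt{N\log M})$. The schedules of~\cite{BNP,BP} gain regularity by changing the periods. Pinwheel scheduling~\cite{Kawamura,Pinwheel} bounds the intervals from above only. To our knowledge, no earlier result for arbitrary rates gives a two-sided bound that is independent of both the periods and the number of sources, even at very small load. Three questions therefore remain.

(i) How evenly can sources with arbitrary rates share a channel?

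(ii) Is the lower bound of~\cite{Zhu} accurate when no EUS exists?

(iii) Do AUSs require any arithmetic relation among the periods?

We answer them as follows; see also Table~\ref{tab}.

(i) \textit{Constant jitter below full load:} For every $\rho<1$ there is a constant $K_\rho$ such that all rate vectors of sum at most $\rho$ can be realized exactly, with every interval within $K_\rho$ slots of its period (Theorem~\ref{thm:main}). We also find the worst-case error over $j$ consecutive intervals as $j\to\infty$, including its leading constant (Theorem~\ref{thm:sharp}). The constant bound holds on every link of a multi-hop network with non-interfering links, with constant delay per hop (Theorem~\ref{thm:net}).

(ii) \textit{AoI for all parameters:} Under generate-at-will traffic and $\rho<1$, these schedules attain the lower bound of~\cite{Zhu} within a factor $1+K_\rho^2r_{\max}^2$, where $r_{\max}$ is the largest individual rate. A simpler randomized schedule comes within one slot of the bound for every $\rho\le1$ (Theorem~\ref{thm:aoi}).

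(iii) \textit{AUSs at low load:} There is an absolute constant $c>0$ such that all integers $m_n$ with $\sum_n1/m_n\le c$ admit a schedule whose intervals are $m_n$ or $m_n+1$ (Theorem~\ref{thm:aus}).

Two ideas are borrowed. Refining a schedule repeatedly by random delays and the Lov\'asz local lemma is the method of Leighton, Maggs and Rao~\cite{LMR}, and giving each periodic source a random offset appears in~\cite{KST}. Neither suffices here. Independent delays of packets destroy the spacing, while sources with fixed offsets and generic periods eventually all line up. We use offsets that vary slowly and stay exactly uniformly distributed. A source can then move far from its nominal position, over many periods, to avoid a crowd.

Our constants are large and have not been optimized. The results describe what is achievable as the network grows, and we report no simulations.

Section~\ref{sec:model} gives the model. Section~\ref{sec:jitter} treats all loads below one, and Section~\ref{sec:aus} treats AUSs. Section~\ref{sec:net} covers multi-hop networks, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

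\begin{table}[ht]
\centering
\caption{Guarantees on the transmission intervals of a source with period $P_n$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Periods & Load & Every interval is\\
\midrule
EUS~\cite{Li,Zhu} & given by a splitting tree & $\le1$ & $P_n$\\
AUS~\cite{Li} & divisibility condition & $\le1$ & one of two consecutive integers\\
\cite{Tijdeman,KST} & arbitrary & $\le1$ & $P_n\pm\mathcal{O}(P_n)$\\
\cite{Kawamura} & arbitrary integers & $\le5/6$ & at most $P_n$\\
Theorem~\ref{thm:main} & arbitrary & $\le\rho<1$ & $P_n\pm K_\rho$\\
Theorem~\ref{thm:aus} & arbitrary integers & $\le c$ & $P_n$ or $P_n+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Network Description}

We use the zero-feedback model of~\cite{Zhu} with generate-at-will (GAW) traffic. In each slot $t\in\mathbb{N}$, the AP sends a fresh packet of at most one source $n\in\{1,\dots,N\}$ to user $n$. The packet is lost with probability $\varepsilon_n\in[0,1)$, independently of everything else, and the AP never learns the outcome. The AoI of user $n$ starts at $h_{n,0}=1$. We have $h_{n,t+1}=1$ after a delivery in slot $t$, and $h_{n,t+1}=h_{n,t}+1$ otherwise.

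Given weights $\alpha_n>0$ that sum to one, the cost of a policy is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\alpha_n\E[h_{n,t}].
\]
The long-run transmission rate may not exceed $\rho\in(0,1]$. Put $\kappa_n=(1+\varepsilon_n)/(1-\varepsilon_n)$. By~\cite[Theorem~3]{Zhu}, every such policy satisfies $J\ge\JLB$, where
\begin{equation}\label{eq:LB}
\JLB=\frac12+\sum_n\frac{\alpha_n\kappa_n}{2\rho_n^*},\qquad
\rho_n^*=\frac{\rho\sqrt{\alpha_n\kappa_n}}{\sum_{n'}\sqrt{\alpha_{n'}\kappa_{n'}}}.
\end{equation}

\subsection{Problem Formulation}

Let $P_1,\dots,P_N\ge1$ be real \emph{periods}. Their \emph{load} is $\sum_n1/P_n$. A \emph{schedule} gives each source slots $l_{n,1}<l_{n,2}<\cdots$, with no slot used twice. It has \emph{exact rates} if $l_{n,k}-kP_n$ is bounded in $k$ for every $n$. Its \emph{$j$-step jitter} is
\[
\sup_{n,\,k}\ \max_{1\le i\le j}\ |l_{n,k+i}-l_{n,k}-iP_n|.
\]
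For $j=1$ we simply say \emph{jitter}. It is the largest error of a transmission interval $X_{n,k}=l_{n,k}-l_{n,k-1}$.

Let $W(\rho,j)$ be the infimum of all $w$ such that every period vector of load at most $\rho$, of any length $N$, has a schedule with exact rates and $j$-step jitter at most $w$. It is not clear in advance that $W(\rho,j)$ is finite for any $\rho>0$.

For $0<\rho<1$, let $\gamma(\rho)$ be the positive root of
\begin{equation}\label{eq:gamma}
\rho(e^\gamma-1)=\gamma .
\end{equation}
The function $(e^g-1)/g$ is continuous and increasing, and it is at most $1+g$ for $0<g\le1$. Hence $\gamma(\cdot)$ is continuous, and $\gamma(\rho)>1-\rho$ because $\rho(2-\rho)<1$.

\section{Zero-Feedback Scheduling: Any Load below One}\label{sec:jitter}

\subsection{Constant Jitter}

\begin{theorem}\label{thm:main}
Let $0<\rho<1$. Any periods of load at most $\rho$ have a schedule with exact rates and jitter at most
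\[
K_\rho=\frac{40}{1-\rho}\ln\frac{1024}{1-\rho}+3 .
\]
\end{theorem}

We first place the transmissions on the real line and round them to slots at the end. A \emph{timetable} is a family of real points $y_{n,k}$, $k\in\Z$, with $y_{n,k}-kP_n$ bounded. Points may coincide and are counted with multiplicity. The timetable has \emph{drift} at most $\eta$ if
\[
|y_{n,k+1}-y_{n,k}-P_n|\le\eta\quad\text{for all }n,k.
\]
It is \emph{$(\mu,\sigma)$-regular} if every bounded interval $I$ contains at most $\mu|I|+\sigma$ points. This is the burstiness constraint of~\cite{Cruz}.

The timetable $y_{n,k}=kP_n$ has drift $0$ and is $(\rho,N)$-regular. We will reduce the burst term from $N$ to a constant while adding almost no drift. The tool is a slowly varying random shift.

\begin{lemma}\label{lem:shift}
Let $A>0$, let $B\ge1$ be an integer, and let $(U_i)_{i\in\Z}$ be independent and uniform on $[0,1]$. There are shifts $s_k\in[0,A]$, $k\in\Z$, with the following properties.
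\begin{enumerate}
\item Each $s_k$ is uniform on $[0,A]$.
\item $|s_{k+1}-s_k|\le4A/B$ for all values of the $U_i$.
\item Each $s_k$ is a continuous function of two of the $U_i$, and each $U_i$ enters at most $2B$ shifts.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=(i+\omega)B$ with $i\in\Z$ and $0\le\omega\le1$. Let $S_\omega=(1-\omega)U_i+\omega U_{i+1}$, let $F_\omega$ be its distribution function, and put $s_k=AF_\omega(S_\omega)$. At $k=iB$, both representations give $AU_i$. Properties 1 and 3 are immediate.

One of the two weights is at least $1/2$, so $S_\omega$ has density at most $2$ and $F_\omega$ is $2$-Lipschitz. Also $|S_\omega-S_{\omega'}|\le|\omega-\omega'|$, which gives $\|F_\omega-F_{\omega'}\|_\infty\le2|\omega-\omega'|$. Thus $|F_\omega(S_\omega)-F_{\omega'}(S_{\omega'})|\le4|\omega-\omega'|$, which is property 2.
\end{proof}

Fix periods of load at most $\rho<1$ and an integer $j\ge1$. Let $R_0$ be the smallest power of two with
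\[
R_0\ge\max\{2^{10},\ 16\ln j,\ 2/(1-\rho)\}.
\]
Say that a timetable has \emph{level $R$} if it has drift at most $1/(32jR)$ and is $(\rho+1/R,R^2)$-regular.

\begin{lemma}\label{lem:step}
Let $R\ge R_0$ be a power of two, and suppose that a timetable of level $2R$ exists. Let $\mu\in[\rho+1/R,1]$ and $g>0$ satisfy
\begin{equation}\label{eq:g}
\Big(\rho+\frac{3}{4R}\Big)(e^g-1)\le g\mu .
\end{equation}
Then some timetable has drift at most $1/(32jR)$ and is $\big(\mu,\,g^{-1}\ln(jR^{20})+2\big)$-regular.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:step}.
\end{proof}

\begin{proposition}\label{prop:table}
Put $b=\ln(jR_0^{20})/\gamma(\rho+1/R_0)+2$. There is a $(1,b)$-regular timetable with drift less than $1/j$. Moreover, there is a schedule with exact rates and $j$-step jitter at most $b+1$.
\end{proposition}

\begin{proof}
The timetable $kP_n$ has level $R$ for every $R\ge\sqrt N$. For $R\ge R_0$, the choice $\mu=\rho+1/R$, $g=1/(4R)$ satisfies~\eqref{eq:g}, because $e^g-1\le g(1+g)$. The resulting burst term is
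\[
4R\ln j+80R\ln R+2\le0.25R^2+0.55R^2+2\le R^2 .
\]
So Lemma~\ref{lem:step} leads from level $2R$ to level $R$, and finitely many steps reach level $2R_0$. One more step, with $R=R_0$, $\mu=1$ and $g=\gamma(\rho+1/R_0)$, gives the required timetable.

Sort its points as $\cdots\le x_i\le x_{i+1}\le\cdots$ and serve them in this order, at the slots
\begin{equation}\label{eq:fifo}
t_i=\max_{i'\le i}\big(\lceil x_{i'}\rceil+i-i'\big).
\end{equation}
Regularity gives $i-i'+1\le x_i-x_{i'}+b$. Hence the maximum exists and $x_i\le t_i<x_i+b$. Also $t_{i+1}\ge t_i+1$, so no slot is used twice. Discard the negative slots. Over at most $j$ intervals of one source, the drift contributes an error of at most $1$ and the rounding at most $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $j=1$ in Proposition~\ref{prop:table}. Then $R_0\le1024/(1-\rho)$ and $\gamma(\rho+1/R_0)\ge(1-\rho)/2$, so $b+1\le K_\rho$.
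\end{proof}

\begin{remark}
Theorem~\ref{thm:main} cannot be obtained by slightly changing the periods and then using an EUS. Erd\H{o}s and Szemer\'edi~\cite{ES} proved that pairwise disjoint arithmetic progressions with distinct differences at most $x$ number only $o(x)$. Take $P_n=M+n$ for $1\le n\le\rho M$. An EUS with periods within $K$ of these would use at least $\lfloor\rho M\rfloor/(2K+1)$ distinct periods, all at most $2M+K$. For fixed $\rho$ and $K$, this is impossible once $M$ is large.
\end{remark}

\begin{remark}\label{rem:full}
The load must stay away from one. By~\cite[Theorem~3]{Pinwheel}, for every large $m$ there are integer periods in $[m,2m]$, of load below one, for which no schedule has all intervals at most $P_n+u$, where $u=\Omega\big(\log m/(\log\log\log m)^2\big)$. Hence $W(\rho,1)\to\infty$ as $\rho\to1$. We do not determine the rate of growth.
\end{remark}

\begin{remark}
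The first $T$ slots can be found efficiently. The proof uses $\mathcal{O}(\log(2N))$ steps. In Appendix~\ref{app:step}, regularity on a time window needs the previous level only on a window that is $\mathcal{O}(R^4)$ longer. So each step has to avoid only polynomially many events, and the resampling algorithm of~\cite{MT} applies. With unit-cost real arithmetic, the expected time is polynomial in $N$, $T$, $j$ and $1/(1-\rho)$.
\end{remark}

\subsection{A Matching Lower Bound over Many Intervals}

The $j$-step bound in Proposition~\ref{prop:table} is asymptotically the best possible.

\begin{theorem}\label{thm:sharp}
For every fixed $0<\rho<1$,
\[
\lim_{j\to\infty}\frac{W(\rho,j)}{\ln j}=\frac1{\gamma(\rho)} .
\]
\end{theorem}

\begin{proof}
As $j\to\infty$ we have $R_0=\Theta(\ln j)$, so Proposition~\ref{prop:table} and the continuity of $\gamma$ give the upper bound. The lower bound is proved in Appendix~\ref{app:lower}.
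\end{proof}

\begin{remark}
The number $\gamma(\rho)$ is the decay rate of the waiting-time tail in an M/D/1 queue with load $\rho$. Thus the worst periods create, for every choice of offsets, bursts as large as those that Poisson traffic creates with probability about $1/j$. The schedule attaining the upper bound may depend on $j$.
\end{remark}

\subsection{AoI Guarantee}

\begin{theorem}\label{thm:aoi}
Consider zero feedback and GAW traffic, with arbitrary $N$, weights and error probabilities. Put $P_n=1/\rho_n^*$.

(i) If $\rho<1$, the schedule of Theorem~\ref{thm:main} has transmission rate $\rho$ and satisfies
\[
J\le\JLB+\frac{K_\rho^2}{2}\sum_n\alpha_n\kappa_n\rho_n^*
\le\Big(1+K_\rho^2\max_n(\rho_n^*)^2\Big)\JLB .
\]
It also satisfies $\limsup_{t}\E[h_{n,t}]\le(P_n+K_\rho)/(1-\varepsilon_n)$ for every $n$.

(ii) For every $\rho\le1$, some randomized schedule of transmission rate $\rho$ satisfies
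\[
J\le\JLB+\sum_n\alpha_n\frac{1+\varepsilon_n}{2}<\JLB+1 .
\]
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:aoi}.
\end{proof}

\begin{remark}
When no EUS is available, the guarantee in~\cite{Zhu} is essentially that of the best stationary randomized policy, which is about $2\JLB$ on reliable channels. For fixed $\rho<1$, comparable weights and bounded $\kappa_n$, we have $\JLB=\Theta(N)$, while the gap in part (i) is $\mathcal{O}(1/N)$. Integer rounding alone can cost this much: if $\varepsilon_n=0$ and $P_n$ is a half-integer, then~\eqref{eq:excess} shows that a source served at rate $1/P_n$ loses at least $1/(8P_n)$, even on a private channel.
\end{remark}

\section{Zero-Feedback Scheduling: Almost Uniform Schedulers}\label{sec:aus}

At low load, two consecutive interval lengths per source are enough.

\begin{theorem}\label{thm:aus}
There is an absolute constant $c>0$ such that, for all positive integers $m_1,\dots,m_N$ with $\sum_n1/m_n\le c$, some schedule satisfies
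\[
X_{n,k}\in\{m_n,\,m_n+1\}\quad\text{for all $n$ and all $k\ge2$}.
\]
The schedule can be chosen to be cyclic.
\end{theorem}

The proof first builds a timetable in which a source deals with only one other source at a time. Say that two points of different sources \emph{meet} if their distance is less than $18$.

\begin{lemma}\label{lem:isolate}
There is an absolute constant $c\in(0,1/200]$ such that, if $\sum_n1/m_n\le c$, the periods $P_n=m_n+\frac12$ have a timetable with the following properties.
\begin{enumerate}
\item Its drift is at most $1/100$.
\item Sources with equal periods never meet.
\item Any $51$ consecutive points of a source meet points of at most one other source.
\end{enumerate}
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:isolate}.
\end{proof}

Each source then follows its timetable greedily, stepping around the slots of sources with longer periods. Appendix~\ref{app:aus} shows that it is never pushed more than $8$ slots away, which proves Theorem~\ref{thm:aus}.

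\begin{remark}
One interval length is not enough at any load, because progressions with coprime differences intersect. So the number of lengths in Theorem~\ref{thm:aus} is optimal. Compared with the pinwheel theorem~\cite{Kawamura}, the load threshold is far smaller, but every interval is controlled from both sides.
\end{remark}

\section{Extension to Multi-Hop Networks}\label{sec:net}

Now let the packets of source $n$ follow a fixed route of $d_n$ distinct links. Each link carries one packet per slot, and different links do not interfere. The load of a link is the sum of $1/P_n$ over the routes that use it. Let $l_{n,k,i}$ be the slot in which packet $k$ of source $n$ crosses the $i$th link of its route.

\begin{theorem}\label{thm:net}
If every link has load at most $\rho<1$, the slots can be chosen so that the schedule on every link is collision-free, has exact rates and has jitter at most $2K_\rho$, and so that
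\[
1\le l_{n,k,i+1}-l_{n,k,i}\le4K_\rho\quad\text{for all $n$, $k$ and $i<d_n$}.
\]
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:net}.
\end{proof}

\begin{remark}
With reliable links and GAW traffic, the AoI of user $n$ after its first delivery is at most $\sup_k(l_{n,k+1,d_n}-l_{n,k,1})\le P_n+4K_\rho d_n$. No schedule with the same rate has a peak below $P_n+d_n-1$. The closest earlier result is the delay bound $\mathcal{O}(P_n+d_n)$ of Andrews et al.~\cite{Andrews} for rate-limited sessions. Here the coefficient of $P_n$ is one, and the jitter does not accumulate along the route.
\end{remark}

\section{Conclusions}\label{sec:end}

The arithmetic obstacles to exact uniform scheduling cost only a bounded number of slots per interval, as long as the load is bounded away from one. At low load they cost one slot. As a result, the zero-feedback lower bound of~\cite{Zhu} under GAW traffic is accurate for all parameters. Two quantities remain open: the growth of $W(\rho,1)$ as $\rho\to1$, and the largest constant $c$ for which Theorem~\ref{thm:aus} holds.

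\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We use the local lemma in the following form~\cite[Chapter~5]{AS}. Consider finitely many events determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ of the events, itself included. If $epd\le1$, then with positive probability none of them occurs. Our variables lie in $[0,1]$, and our events are open sets that depend on finitely many variables. By compactness, a countable family of such events can then also be avoided.

Put
\[
A=32R^3,\qquad B=2^{13}jR^4,\qquad L=72R^4,\qquad \eta=\frac1{32jR}.
\]
Add to each source an independent copy of the shifts in Lemma~\ref{lem:shift}. The old drift is at most $\eta/2$ and $4A/B=\eta/2$, so the new drift is at most $\eta$. Let $Z_n(I)$ be the number of new points of source $n$ in an interval $I$, and let $Z(I)=\sum_nZ_n(I)$.

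\emph{Step 1: The mean.} Every shift is uniform on $[0,A]$, and the old timetable is $(\rho+\frac1{2R},4R^2)$-regular. Therefore
\begin{equation}\label{eq:mean}
\E Z(I)=\frac1A\int_I\#\{\text{old points in }[x-A,x]\}\,dx\le\Big(\rho+\frac5{8R}\Big)|I| .
\end{equation}

\emph{Step 2: The tail.} Since $P_n\ge1$, consecutive points of source $n$ are between $(1-\eta)P_n$ and $(1+\eta)P_n$ apart. Fix a closed interval $I^+\supseteq I$ of length $|I|(1+\eta)/(1-\eta)$, and let $q_n=\lfloor|I|/((1-\eta)P_n)\rfloor$. Then $Z_n(I)\le q_n+1$ and $Z_n(I^+)\ge q_n$ always hold.

The variables $Y_n=\min\{Z_n(I^+),q_n+1\}$ are independent and satisfy $Z_n(I)\le Y_n\le Z_n(I^+)$. Each $Y_n$ is $q_n$ plus a Bernoulli variable, so $\E e^{gY_n}\le\exp((e^g-1)\E Y_n)$. By~\eqref{eq:mean} and $(1+\eta)/(1-\eta)\le1+\frac1{8R}$, we have $\sum_n\E Y_n\le(\rho+\frac3{4R})|I|$. Now~\eqref{eq:g} and Markov's inequality give
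\begin{equation}\label{eq:tail}
\Pr\big(Z(I)>\mu|I|+\sigma\big)\le e^{-g\sigma}=\frac1{jR^{20}},\qquad\text{where }\sigma=g^{-1}\ln(jR^{20}).
\end{equation}

\emph{Step 3: Long intervals.} No point moves by more than $A$. So for $|I|\ge L$ we always have
\[
Z(I)\le\Big(\rho+\frac1{2R}\Big)(|I|+A)+4R^2\le\Big(\rho+\frac1{2R}\Big)|I|+36R^3\le\mu|I| .
\]

\emph{Step 4: Short intervals.} Consider the events in~\eqref{eq:tail} for all open intervals $I=(a,a')$ with integer endpoints and length at most $L$. These events are open, because the shifts are continuous functions of the variables.

The event for $I$ depends only on the shifts of the old points in $[a-A,a']$. There are at most $L+A+4R^2\le2L$ such points, so it involves at most $4L$ variables. Each variable moves at most $2B$ points. Each old point lies in $[a-A,a']$ for at most $L(L+A+1)\le2L^2$ of the intervals. So we may take $d=16BL^3$. Then
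\[
ed=e\cdot2^{17}\cdot72^3\,jR^{16}<2^{40}jR^{16}\le jR^{20},
\]
and the local lemma shows that all these events can be avoided.

Every bounded interval $I$ lies in an open interval with integer endpoints and length at most $|I|+2$. By Steps 3 and 4, it contains at most $\mu|I|+\sigma+2$ points.

\section{Proof of the Lower Bound in Theorem~\ref{thm:sharp}}\label{app:lower}

Write $\gamma=\gamma(\rho)$ and $\tau=\rho e^\gamma=\rho+\gamma>1$. For a large integer $\ell$, put
\[
N=\ell^3,\qquad q=\lceil\tau\ell\rceil,\qquad r_0=\frac{\rho}{N+1},\qquad\beta=r_0\ell,\qquad\zeta=N^{-2}.
\]
We work on the torus $\mathbb{T}^N=(\mathbb{R}/\Z)^N$ with the maximum distance. Let $E$ be the set of points that have at least $q$ coordinates in $[0,\beta]$, and let $p_E$ be its measure. Since $q^2/N\to0$ and $N\beta^2\to0$, Stirling's formula gives
\begin{equation}\label{eq:pE}
p_E\ge\binom Nq\beta^q(1-\beta)^N=(1+o(1))\,e^{-\rho\ell}\frac{(\rho\ell)^q}{q!}=e^{-\gamma(\tau-1)\ell+o(\ell)}.
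\end{equation}

\emph{Step 1: A covering.} We claim that there are $x\in[0,1)^N$ and an integer $M\le p_E^{-1}e^{o(\ell)}$ such that
\begin{equation}\label{eq:cover}
\text{for every }z\in\mathbb{T}^N,\text{ some }a\in\{1,\dots,M\}\text{ puts }z+ax\text{ within }2\zeta\text{ of }E.
\end{equation}
The doubling argument used below is standard for linear covering codes~\cite{CF}.

Let $M_0=\lceil2/p_E\rceil$. If $z$ and $v_0$ are independent and uniform on $\mathbb{T}^N$, the points $z+av_0$, $1\le a\le M_0$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss $E$ with probability at most $1/(M_0p_E)\le1/2$. Fix $v_0$ such that the set $G_0$ of those $z$ for which they all miss $E$ has measure at most $1/2$.

Define $G_i=G_{i-1}\cap(G_{i-1}-v_i)$. For uniform $v_i$, its expected measure is $|G_{i-1}|^2$. So, with $d=\lceil2\log_2N\rceil$, we can fix $v_1,\dots,v_d$ such that $|G_d|\le2^{-N^2}<\zeta^N$. Every $z$ is then within $\zeta$ of some $z'\notin G_d$. By the definition of $G_d$,
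\[
z'+a_0v_0+\sum_{i=1}^d\xi_iv_i\in E
\]
for some $1\le a_0\le M_0$ and some $\xi_i\in\{0,1\}$.

Represent each $v_i$ in $[0,1)^N$, let $Q=N^3$, and define, coordinate by coordinate,
\[
x=\sum_{i=1}^d\lfloor Qv_i\rfloor Q^{-i}+Q^{-d}v_0 .
\]
On the torus, $Q^dx=v_0$, and $Q^{i-1}x$ is within $1/Q$ of $v_i$. Since $d/Q\le\zeta$, the integer $a=a_0Q^d+\sum_i\xi_iQ^{i-1}$ satisfies~\eqref{eq:cover} with $M=(M_0+1)Q^d$. Finally, $\ln Q^d=\mathcal{O}(\ln^2\ell)=o(\ell)$.

\emph{Step 2: The periods.} Define $1/P_n=r_0(1+x_n/N)$. The load is at most $\rho$, and $N\le P_n\le1/r_0$. Suppose that $j\ge j_\ell:=M(N+1)+3$ and that some schedule has $j$-step jitter at most $w$. We show that
\begin{equation}\label{eq:w}
w\ge(\tau-1)\ell-3 .
\end{equation}
We may assume $w\le N$, since otherwise~\eqref{eq:w} holds for large $\ell$.

Move the time origin to a slot by which all sources have started. Let $k_n$ index the last transmission of source $n$ at or before time $0$. The numbers $l_{n,k_n+i}-iP_n$, $0\le i\le j$, lie in $[\phi_n,\phi_n+w]$, where $\phi_n$ is their minimum. The cases $i=0$ and $i=1$ give $-2P_n\le\phi_n\le0$.

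Apply~\eqref{eq:cover} to $z_n=-\phi_n/P_n\in[0,2]$, and let $t=aN/r_0$. Then
\[
\frac{t-\phi_n}{P_n}=aN+ax_n+z_n .
\]
For at least $q$ sources, this number lies in $[i-2\zeta,\,i+\beta+2\zeta]$ for an integer $i$, and $0\le i\le j_\ell$. We have $\beta P_n\le\ell$, and $2\zeta P_n\le1$ for large $\ell$. So for these sources $\phi_n+iP_n\in[t-\ell-1,t+1]$.

Each of these sources therefore transmits in $[t-\ell-1,\,t+1+w]$. This interval has at most $\ell+w+3$ slots, so $q\le\ell+w+3$, which gives~\eqref{eq:w}.

\emph{Step 3: Conclusion.} By~\eqref{eq:pE}, $\ln j_\ell\le\gamma(\tau-1)\ell+o(\ell)$. Fix $\epsilon\in(0,1)$. For large $j$, the choice $\ell=\lfloor(1-\epsilon)\ln j/(\gamma(\tau-1))\rfloor$ gives $j\ge j_\ell$. Then~\eqref{eq:w} yields $W(\rho,j)\ge(1-\epsilon)\gamma^{-1}\ln j-\mathcal{O}(1)$.

\section{Proof of Theorem~\ref{thm:aoi}}\label{app:aoi}

Fix a source and drop its index. Let $H_k$ be the expected AoI in slot $l_k$, given the schedule. Then $H_k=\varepsilon H_{k-1}+X_k$. In the slots $l_{k-1}+1,\dots,l_k$, the expected ages are $\varepsilon H_{k-1}+1,\dots,H_k$. Their sum is
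\[
\tfrac12\big(H_k^2-\varepsilon^2H_{k-1}^2\big)+\tfrac12X_k .
\]

In both parts, $|l_k-kP|$ is bounded by a deterministic constant, and hence so is $H_k$. Put $\theta=P/(1-\varepsilon)$. Summing the recursion gives $\sum_{k\le m}H_k=m\theta+\mathcal{O}(1)$. Hence $\sum_{k\le m}H_k^2=m\theta^2+\sum_{k\le m}(H_k-\theta)^2+\mathcal{O}(1)$, and the average AoI of the source equals
\begin{equation}\label{eq:excess}
\frac12+\frac{\kappa P}{2}+\frac{1-\varepsilon^2}{2P}\,\limsup_{m\to\infty}\frac1m\sum_{k\le m}\E(H_k-\theta)^2 .
\end{equation}
The weighted sum of the first two terms over all sources is $\JLB$.

(i) We have $H_k-\theta=\varepsilon(H_{k-1}-\theta)+(X_k-P)$ and $|X_k-P|\le K_\rho$. Thus $\limsup_k|H_k-\theta|\le K_\rho/(1-\varepsilon)$, which gives the bound on $\E[h_{n,t}]$. It also bounds the last term of~\eqref{eq:excess} by $\kappa K_\rho^2/(2P)$. Summing over the sources and comparing with~\eqref{eq:LB} gives both bounds on $J$.

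(ii) If $\rho<1$, add a dummy source of rate $1-\rho$, whose slots stay idle. Give source $n$ the points $(k-1+U_n)P_n$, $k\ge1$, where the $U_n$ are independent and uniform on $[0,1]$. Assign the slots $0,1,2,\dots$ to all points in increasing order. The rates sum to one, so $l_{n,k}-kP_n$ is bounded.

The difference $l_{n,k}-l_{n,k-i}$ counts the points in a half-open interval of length $iP_n$. Source $n$ contributes exactly $i$ of them. Given $U_n$, the contributions of the other sources $n'$ are independent. Each has mean $iP_n/P_{n'}$ and takes at most two consecutive integer values, so its variance is at most its mean. Hence $D_{k,i}=l_k-l_{k-i}-iP$ has mean zero and $\E D_{k,i}^2\le iP$.

Unrolling the recursion and summing by parts gives
\[
H_k-\theta=\sum_{i=1}^{k-1}(1-\varepsilon)\varepsilon^{i-1}D_{k,i}+o(1)\qquad(k\to\infty),
\]
uniformly in the offsets. The coefficients sum to at most one. By Jensen's inequality,
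\[
\limsup_k\E(H_k-\theta)^2\le P\sum_{i\ge1}i(1-\varepsilon)\varepsilon^{i-1}=\frac{P}{1-\varepsilon}.
\]
So the last term of~\eqref{eq:excess} is at most $(1+\varepsilon)/2$.

\section{Proof of Lemma~\ref{lem:isolate}}\label{app:isolate}

Let $A\ge100$ be an integer, to be fixed in Step 3, and put $c=1/(2A)$. All implied constants below are absolute and independent of $A$.

\emph{Step 1: Few points in each window.} The periods $P_n/A$ have load at most $1/2$. Apply Proposition~\ref{prop:table} to them with $j=200A$, and multiply all points by $A$. This gives a timetable for the periods $P_n$ with drift at most $\eta=1/200$. Every interval $I$ contains at most $|I|/A+b$ of its points, where $b=\mathcal{O}(\ln A)$.

\emph{Step 2: Separating equal periods.} Consider all sources with a given period $P$, and say there are $f$ of them. Let $\Lambda(x)$ be the sum of $\max\{k:y_{n,k}\le x\}$ over these sources. Then $x_i=\min\{x:\Lambda(x)\ge i\}$, $i\in\Z$, lists their points in increasing order. The drift bound gives
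\[
\Lambda(x+P-\eta)\le\Lambda(x)+f\le\Lambda(x+P+\eta),
\]
and therefore $|x_{i+f}-x_i-P|\le\eta$.

Define $x_i'=\sup_{i'\le i}\big(x_{i'}+(i-i')A\big)$. Step 1 gives $(i-i')A\le x_i-x_{i'}+bA$. It follows that
\[
x_i\le x_i'\le x_i+bA,\qquad x_{i+1}'\ge x_i'+A,\qquad|x_{i+f}'-x_i'-P|\le\eta .
\]
Deal the points $x_i'$ to the $f$ sources in round-robin order, and do the same for every period. The drift is still at most $\eta$. Points with equal periods are now at least $A$ apart, and every interval of length $2A$ contains at most $2+2b$ points.

\emph{Step 3: One partner at a time.} Add independent shifts from Lemma~\ref{lem:shift} to the sources, with amplitude $A/2$ and $B=400A$. The drift becomes at most $1/100$. Points with equal periods stay at least $A/2\ge18$ apart. So properties 1 and 2 always hold.

Property 3 can fail only through a quadruple $(y,y',z,z')$ of the following kind. The points $y,y'$ belong to one source, and their indices differ by at most $50$; they may be the same point. The points $z,z'$ belong to two further, distinct sources. Before the shift, $z$ is within $A$ of $y$, and $z'$ is within $A$ of $y'$. The bad event for the quadruple is that, after the shift, $y$ meets $z$ and $y'$ meets $z'$.

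This event is open. Given the shifts of $y$ and $y'$, those of $z$ and $z'$ are independent and uniform on $[0,A/2]$. So its probability is at most $(72/A)^2$.

Each point lies in $\mathcal{O}(b^2)$ quadruples. Each event involves at most eight variables, and each variable moves at most $2B$ points. We can therefore take $d=\mathcal{O}(A\ln^2A)$ in the local lemma. Then $epd=\mathcal{O}(A^{-1}\ln^2A)$, which is at most one for a sufficiently large absolute constant $A$. All the bad events can thus be avoided.

\section{Proof of Theorem~\ref{thm:aus}}\label{app:aus}

Take the timetable of Lemma~\ref{lem:isolate} and keep the points with $k\ge0$. Note that $m_n\ge200$. Process the sources in order of nonincreasing $m_n$, and call a slot \emph{taken} if an earlier source uses it.

For the current source, drop the index $n$ and write $\delta_k=l_k-y_k$. Let $l_0$ be a free slot among $\lfloor y_0\rfloor$ and $\lfloor y_0\rfloor+1$. At step $k\ge1$, the candidates for $l_k$ are $l_{k-1}+m$ and $l_{k-1}+m+1$. We \emph{prefer} the first if $\delta_{k-1}\ge0$, and the second otherwise. The step is \emph{blocked} if the preferred slot is taken, and then we use the other candidate.

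Every step changes $\delta$ by at most $0.51$, and an unblocked step satisfies
\begin{equation}\label{eq:contract}
|\delta_k|\le\max\{|\delta_{k-1}|-0.49,\ 0.51\}.
\end{equation}
We prove by induction that a free candidate always exists and that $|\delta_k|\le8$. Assume this for all earlier sources, and for the current source at all indices below $k$.

\emph{Step 1: A free candidate exists.} Both candidates are within $9$ of $y_k$. A taken slot is within $8$ of its own timetable point. So if a candidate is taken, that point meets $y_k$. By property 3, two taken candidates would belong to the same source. This is impossible, because they are adjacent slots. For $k=0$ we also have $|\delta_0|\le1$, so from now on let $k\ge1$.

\emph{Step 2: A blocking slot is within $1$ of its timetable point.} Suppose that slot $l_{n',k'}$ blocks one of the steps up to $k$. Then $y_{n',k'}$ meets a point of the current source. By property 3, the points of $n'$ with indices $k'-50,\dots,k'$ meet no third source. In particular they meet no source processed before $n'$, so none of those steps of $n'$ was blocked. Apply~\eqref{eq:contract}, starting from $|\delta_{n',k'-50}|\le8$, or from $|\delta_{n',0}|\le1$ if $k'<50$. This gives $|\delta_{n',k'}|\le1$.

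\emph{Step 3: Few steps are blocked.} Consider $p\le50$ consecutive steps, up to step $k$, that all have the same preference. We claim that the number $u$ of blocked steps among them satisfies
\begin{equation}\label{eq:blocks}
u\le p/3+7 .
\end{equation}
Assume $u\ge2$. By properties 2 and 3, all the blocking slots belong to one source, whose parameter is some $m'\ge m+1$. Write $P'=m'+\frac12$.

If two successive blocked steps are $i$ steps apart, their blocking slots differ by $im+1$ or by $i(m+1)-1$, according to the preference. For $i\le2$, this difference is $m$, $m+1$ or $2m+1$. It is also a sum of intervals from $\{m',m'+1\}$, which forces $m'\in\{m+1,2m,2m+1\}$. For every other $m'$, blocked steps are at least three apart, and~\eqref{eq:blocks} holds.

In the remaining cases, $P'=P+1$ or $P'=2P\pm\frac12$. Now let $i\le49$ be the distance between the first and last blocked steps. Let $D$ be the distance between their blocking slots, and let $v$ be the number of intervals of the blocking source between these slots. Adding up the differences above gives
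\[
D=iP\pm(i/2-u+1).
\]
We have $u-1\le v$, since the blocking slots are distinct. We have $v\le i$, since $v(m+1)\le D\le i(m+1)$. By Step 2 and the drift bound, $|D-vP'|\le2+v/100\le3$. Therefore
\begin{equation}\label{eq:res}
|iP-vP'|\le|i/2-u+1|+3\le i/2+3\le28 .
\end{equation}
Recall that $P>200$.
\begin{itemize}
\item If $P'=P+1$, then~\eqref{eq:res} forces $v=i$, and then $i\le i/2+3$. So $u\le i+1\le7$.
\item If $P'=2P\pm\frac12$, then~\eqref{eq:res} forces $i=2v$. Since $u-1\le v$, its first inequality becomes $v/2\le v-u+4$. So $u\le i/4+4$.
\end{itemize}
This proves~\eqref{eq:blocks}.

\emph{Step 4: The error stays bounded.} Let $\chi=1$ if $\delta_{k-1}\ge0$, and $\chi=-1$ otherwise. Let $a\ge0$ be the least index such that the steps $a+1,\dots,k$ all have the same preference. Either $a=0$ or $\delta$ has just changed sign at $a$, so $|\delta_a|\le1$.

By~\eqref{eq:blocks}, any $p\le50$ consecutive steps among these increase $\chi\delta$ by at most
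\[
-\frac p2+u+\frac p{100}\le7-p\Big(\frac16-\frac1{100}\Big).
\]
This is at most $7$, and it is negative for $p=50$. Splitting the steps into groups of $50$ and one remainder gives $\chi\delta_k\le8$. Also $\chi\delta_k\ge\chi\delta_{k-1}-0.51\ge-0.51$. This completes the induction, and a translation makes all slots nonnegative.

To make the schedule cyclic, record at each slot the times elapsed since the latest transmissions of all sources. Once all sources have started, this vector takes finitely many values, so some value occurs twice. Repeating the part of the schedule between the two occurrences keeps every interval in $\{m_n,m_n+1\}$.

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

We repeat the proof of Proposition~\ref{prop:table} with $j=1$ and one timetable for each link. Start from $y_{n,k,i}=kP_n+i\Delta$, where $\Delta$ is chosen below. Every link is then $(\rho,N)$-regular, whatever $\Delta$ is. Drift at most $\eta$ now also requires $|y_{n,k,i+1}-y_{n,k,i}-\Delta|\le\eta$.

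For each source, place independent uniform variables on the grid $B\Z^2$. Interpolate them bilinearly at $(k,i)$, apply the distribution function of the interpolated value, and multiply by $A$. One of the four weights is at least $1/4$, so the interpolated value has density at most $4$. As in Lemma~\ref{lem:shift}, the resulting shift is uniform on $[0,A]$, and it changes by at most $8A/B$ when $k$ or $i$ changes by one. It depends on four variables, and each variable enters at most $4B^2$ shifts.

In Appendix~\ref{app:step}, keep $A$ and $L$, and take $B=2^{14}R^4$, so that the added drift is unchanged. A route uses each link at most once, and different sources have independent shifts. Steps 1--3 there therefore hold on each link. In Step 4, we take the events of all links together, with
\[
d=8L\cdot4B^2\cdot2L^2,\qquad ed<2^{55}R^{20}\le R^{26}.
\]
So Lemma~\ref{lem:step} holds with $R^{26}$ in place of $jR^{20}$. The descent through the levels still works, because $104R\ln R+2\le R^2$ for $R\ge2^{10}$. It ends with drift below one and with every link $(1,b')$-regular, where
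\[
b'=\frac{52}{1-\rho}\ln\frac{1024}{1-\rho}+2\le2K_\rho-1 .
\]

The number $b'$ does not depend on $\Delta$, so we may take $\Delta=b'+1$. Round the points of each link by~\eqref{eq:fifo}, which gives $y_{n,k,i}\le l_{n,k,i}<y_{n,k,i}+b'$. The jitter is at most $b'+1\le2K_\rho$. Since $b'\le y_{n,k,i+1}-y_{n,k,i}\le b'+2$, we also get
\[
0<l_{n,k,i+1}-l_{n,k,i}<2b'+2\le4K_\rho .
\]
Finally, discard the packets whose first slot is negative.

\begin{thebibliography}{99}

\bibitem{Kaul} S. Kaul, M. Gruteser, V. Rai, and J. Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. IEEE SECON}, 2011.

\bibitem{Yates} R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.

\bibitem{Feng} S. Feng and J. Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' \emph{IEEE Trans. Commun.}, vol.~69, 2021.

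\bibitem{Munari} A. Munari and L. Badia, ``The role of feedback in AoI optimization under limited transmission opportunities,'' arXiv:2208.14128.

\bibitem{SAMS} S. Liyanaarachchi, S. Ulukus, and N. Akar, ``Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors,'' arXiv:2406.15541.

\bibitem{Zhu} Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332.

\bibitem{Li} C. Li, Q. Liu, S. Li, Y. Chen, Y. T. Hou, and W. Lou, ``On scheduling with AoI violation tolerance,'' in \emph{Proc. IEEE INFOCOM}, 2021.

\bibitem{Tijdeman} R. Tijdeman, ``The chairman assignment problem,'' \emph{Discrete Math.}, vol.~32, 1980.

\bibitem{KST} D. Kempe, L. J. Schulman, and O. Tamuz, ``Quasi-regular sequences and optimal schedules for security games,'' in \emph{Proc. ACM-SIAM SODA}, 2018, arXiv:1611.07169.

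\bibitem{BNP} A. Bar-Noy, A. Nisgav, and B. Patt-Shamir, ``Nearly optimal perfectly periodic schedules,'' \emph{Distrib. Comput.}, vol.~15, 2002.

\bibitem{BP} Z. Brakerski and B. Patt-Shamir, ``Jitter-approximation tradeoff for periodic scheduling,'' \emph{Wireless Netw.}, vol.~12, 2006.

\bibitem{Kawamura} A. Kawamura, ``Proof of the density threshold conjecture for pinwheel scheduling,'' in \emph{Proc. ACM STOC}, 2024, arXiv:2606.27104.

\bibitem{Pinwheel} ``Pinwheel density for large minimum periods and Bamboo Garden Trimming,'' arXiv:2612.50834.

\bibitem{LMR} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol.~14, 1994.

\bibitem{Cruz} R. L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{ES} P. Erd\H{o}s and E. Szemer\'edi, ``On a problem of P. Erd\H{o}s and S. Stein,'' \emph{Acta Arith.}, vol.~15, 1968.

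\bibitem{MT} R. A. Moser and G. Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol.~57, 2010.

\bibitem{Andrews} M. Andrews, A. Fern\'andez, M. Harchol-Balter, T. Leighton, and L. Zhang, ``General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$,'' \emph{SIAM J. Comput.}, vol.~30, 2000.

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{CF} G. Cohen and P. Frankl, ``Good coverings of Hamming spaces with spheres,'' \emph{Discrete Math.}, vol.~56, 1985.

\end{thebibliography}

\end{document}
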